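# The Best Base Measure for a Smoothed Adversary: A Sharp Threshold for the Dimension Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

An entropy-regularized adversary turns the worst-case loss into a smooth function of the weights. With the uniform base measure on a $d$-dimensional cube, the known bounds on its error and its curvature multiply to a factor $d$ times a logarithm. We ask which base measure is best, and whether any other way of smoothing the adversary does better. Let $D$ be the Euclidean radius of the cube. Let $H$ bound the second derivative of the loss in the perturbation, and let $M$ bound the mixed derivative. We allow an error $(1+\kappa)HD^2/2$ and measure the added curvature in units of $M^2/H$. The answer has a sharp threshold at $\kappa=0$. For fixed $\kappa>0$, the least curvature tends to exactly $1/\kappa$ as $d\to\infty$, and truncated Gaussian base measures attain it at low temperature. For fixed $\kappa<0$, every smoothing rule needs curvature of order $d$, and a randomly tilted base measure attains this order. At the threshold, the least curvature of a monotone rule lies between constant multiples of $\sqrt{d/\log d}$ and $\sqrt d$. At high accuracy, every nonrandom base measure loses a further logarithm, and we find its exact leading constant.

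***Keywords*:** adversarial training; entropic regularization; base measure; optimal smoothing; lower bounds; phase transition.

## 1 Introduction

Adversarial training minimizes the largest loss over a set $\Delta$ of perturbations (Madry et al., 2018). This maximum need not be differentiable in the weights. Sert (2026) replaces it by

$$\Phi_\tau^\nu(f)=\tau\log\int_\Delta e^{f(\delta)/\tau}\,\nu(\mathrm d\delta),\qquad f=\ell(\theta,\cdot),\tag{1}$$

where $\tau>0$ is a temperature and the probability measure $\nu$ is called the base measure. That paper bounds the added curvature by $G^2/\tau$, where $G$ bounds the weight gradient. It also shows that the uniform measure on the cube can fall short of the maximum by order $\tau d\log(1/\tau)$. At a fixed error, the curvature bound therefore carries a factor $d$ and a logarithm. Sert responds by placing $\nu$ on the endpoints of an attack, which gives up any guarantee relative to the true maximum.

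This leaves open whether the two factors are defects of the uniform measure, of entropy, or of smoothing itself. We answer this question for losses whose gradient in $\delta$ is $H$-Lipschitz. Write $\eta$ for the permitted error and $D$ for the Euclidean radius of $\Delta$. The *price* of a smoothing rule is the curvature it adds, divided by the squared bound on the mixed derivative. We prove four results.

- For $\eta>HD^2/2$, the least price of any rule is asymptotic to $D^2/(2\eta-HD^2)$ in high dimension. Gaussian base measures attain it as $\tau\to0$.
- For $\eta$ below $HD^2/2$ by a fixed fraction, the least price has order $dD^2/\eta$. A random base measure attains this order.
- At $\eta=HD^2/2$, the least price of a monotone rule is $\sqrt d/H$, up to a factor $O(\sqrt{\log d})$.
- As $\eta/(HD^2)\to0$, the best nonrandom base measure has price asymptotic to $\frac{dD^2}{2\eta}\log\frac{HD^2}{\eta}$.

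The upper bounds adapt known constructions. The main contribution is the lower bounds, and the hardest is the one at the threshold. Section 2 discusses earlier work, Section 3 proves the bounds, Section 4 combines and interprets them, and Section 5 concludes.

## 2 Related Work

Section 2.1 concerns the smoothness of adversarial losses, Section 2.2 regularized maxima, and Section 2.3 lower bounds.

### 2.1 Smoothness of adversarial losses

Liu et al. (2020) show that the gradient of the adversarial loss is Lipschitz only up to an additive term. Kanai et al. (2021) relate its smoothness to the dependence of the optimal attack on the weights. The closest positive result is Lemma 1 of Sinha et al. (2018). They subtract a $\gamma$-strongly convex penalty from the inner problem and obtain, in our terms, the price $1/(\gamma-H)$ for $\gamma>H$. That lemma gives no bound for $\gamma\le H$ and does not compare the penalty with other rules. We prove that its constant is optimal among all rules in high dimension, and that $\gamma=H$ marks a threshold for all of them.

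### 2.2 Entropic and randomly perturbed maxima

Smoothing a maximum with a strongly convex regularizer is classical (Beck & Teboulle, 2012; Nesterov, 2005). Meunier et al. (2021) and Sert (2026) use entropy in adversarial training, and Luo et al. (2026) use it for general nonconvex-nonconcave problems. Gaussian reference measures occur in regularized Wasserstein robustness (Azizian et al., 2023; Wang et al., 2026). Smoothing by a random linear term is also established (Abernethy et al., 2014; Berthet et al., 2020). Suggala & Netrapalli (2020) show that such a term stabilizes optimizers of nonconvex Lipschitz functions. Proposition 2 is a Gaussian form of that idea.

### 2.3 Lower bounds for smoothing

The closest negative result is by Samakhoana & Grimmer (2025). For the maximum of $K$ unconstrained numbers, they show that the $\log K$ error of log-sum-exp is optimal up to a constant. Our inputs are instead the values of a smooth function, which constrain one another. These constraints produce the threshold.

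Our proofs borrow three ideas. Repeated halving comes from mistake bounds (Littlestone, 1988). Testing smoothness along a binary tree is the martingale method of Pisier (1975). Hiding information in one of many directions is standard in oracle complexity (Nemirovski & Yudin, 1983). The new ingredient is a family of losses in which exponentially many peaks can each use almost the whole curvature allowance $H$.

## 3 Methodology

Section 3.1 defines the trade-off. Section 3.2 gives upper bounds, and Section 3.3 treats nonrandom base measures. Section 3.4 establishes the threshold, and Section 3.5 analyses its neighbourhood.

### 3.1 Problem setting

We write $|\cdot|$ for the Euclidean norm and put $D=\varepsilon\sqrt d$. The perturbation set $\Delta$ is compact and convex, with

$$[-\varepsilon,\varepsilon]^d\subseteq\Delta\subseteq\{\delta:|\delta|\le D\}.$$

This covers both the cube and the Euclidean ball. A *vertex* is a point of $\{\pm\varepsilon\}^d$. Maxima and Lipschitz constants of functions of $\delta$ are taken over $\Delta$.

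A function $F$ on a convex set is *$L$-smooth* if both $\frac L2|\cdot|^2+F$ and $\frac L2|\cdot|^2-F$ are convex. On an open set, this is equivalent to having an $L$-Lipschitz gradient. The property survives averages and pointwise limits. For $H>0$, let $\mathcal F_H$ be the set of continuously differentiable functions on $\Delta$ with an $H$-Lipschitz gradient.

**Assumption 1.** The set $\Theta\subseteq\mathbb R^p$ is convex. The loss $\ell$ and its first two $\theta$-derivatives are continuous on $\Theta\times\Delta$, and $\|\nabla_\theta^2\ell\|\le\beta$. For every $\theta$, the function $\ell(\theta,\cdot)$ belongs to $\mathcal F_H$, and $\nabla_\theta\ell(\theta,\cdot)$ is $M$-Lipschitz.

A *smoother with gap $\eta$* is any map $\Psi:\mathcal F_H\to\mathbb R$ such that

$$\max f-\eta\le\Psi(f)\le\max f\qquad\text{for all }f\in\mathcal F_H.$$

A rule with two-sided errors takes this form after a shift, with $\eta$ the length of its error interval. The smoother has *price $\Lambda\ge0$* if $\theta\mapsto\Psi(\ell(\theta,\cdot))$ is $(\beta+\Lambda M^2)$-smooth for all $p,\Theta,\beta,M,\ell$ that satisfy Assumption 1.

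A smoother is *monotone* if $f\le g+c$ implies $\Psi(f)\le\Psi(g)+c$ for every constant $c$. The rule (1) is monotone. So is every regularized adversary $\sup_q\{\mathbb E_qf-\Omega(q)\}$, for any penalty $\Omega$ on probability measures, and so are averages and limits of such rules.

We use the dimensionless gap $\kappa>-1$ and the dimensionless price $P$, defined by

$$\eta=(1+\kappa)\frac{HD^2}{2},\qquad P=H\Lambda .$$

Replacing $f(\delta)$ by $f(D\delta)/(HD^2)$, and rescaling $\Psi$ in the same way, preserves $\kappa$ and $P$. Proofs may therefore assume $H=D=1$. Then $P=\Lambda$ and vertices are unit vectors.

Let $q$ be the Gibbs measure proportional to $e^{\ell(\theta,\cdot)/\tau}\nu$. For a unit direction $e\in\mathbb R^p$, differentiation of (1) gives

$$\partial_e^2\,\Phi_\tau^\nu(\ell(\theta,\cdot))=\mathbb E_q\,\partial_e^2\ell+\tau^{-1}\operatorname{Var}_q h,\qquad h=\partial_e\ell(\theta,\cdot).\tag{2}$$

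The first term lies in $[-\beta,\beta]$, and $h$ is $M$-Lipschitz. Since $|h(\delta)-h(0)|\le MD$, every base measure has price $D^2/\tau$.

### 3.2 Base measures with a temperature-free price

Let $\mu$ be uniform on $\Delta$, and let $g$ be $L$-Lipschitz with maximizer $\delta^\star$. Restricting the integral to $(1-s)\delta^\star+s\Delta$, for $0<s\le1$, gives

$$\max g-2LDs-\tau d\log(1/s)\le\Phi_\tau^\mu(g)\le\max g .$$

For a fixed Lipschitz function $\varphi$, take $\nu\propto e^{\varphi/\tau}\mu$. Then, as $\tau\to0$,

$$\Phi_\tau^\nu(f)=\Phi^\mu_\tau(f+\varphi)-\Phi^\mu_\tau(\varphi)\longrightarrow\max(f+\varphi)-\max\varphi.\tag{3}$$

The convergence is uniform over functions $f$ with a common Lipschitz constant.

**Proposition 1 (Gaussian base measure).** Let $\kappa>0$, $\gamma=(1+\kappa)H$, and $\nu\propto e^{-\gamma|\delta|^2/(2\tau)}\mu$. At every temperature, $\Phi^\nu_\tau$ has price $1/(\kappa H)$. Its limit as $\tau\to0$ is a monotone smoother with the same price and with gap $(1+\kappa)HD^2/2$.

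*Proof.* The Gibbs measure is strongly log-concave on the convex set $\Delta$, with modulus $(\gamma-H)/\tau$. Under a strongly log-concave measure of modulus $a$, an $M$-Lipschitz function has variance at most $M^2/a$ (Brascamp & Lieb, 1976). Equation (2) now gives the price. By (3), the limit is $\max_\delta\{f(\delta)-\gamma|\delta|^2/2\}$, which has gap $\gamma D^2/2$. ▫

The limit is the penalized adversary of Sinha et al. (2018). Smaller gaps need a different measure.

**Proposition 2 (Randomly tilted base measure).** Let $\xi$ be a standard Gaussian vector, and put $\omega=\mathbb E\max_\delta\langle\xi,\delta\rangle\le D\sqrt d$. Let $\sigma=\eta/\omega$ and $\nu_\xi\propto e^{\sigma\langle\xi,\delta\rangle/\tau}\mu$. At every temperature, $\mathbb E_\xi\Phi_\tau^{\nu_\xi}$ has price $\omega^2/\eta\le dD^2/\eta$. Its limit as $\tau\to0$ is a monotone smoother with the same price and with gap $\eta$.

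*Proof.* Let $\bar\delta(\xi)$ be the mean of the Gibbs measure. Differentiation in $\xi$ gives $\operatorname{div}\bar\delta=(\sigma/\tau)\,\mathbb E_q|\delta-\bar\delta|^2$. Also $\operatorname{Var}_qh\le M^2\,\mathbb E_q|\delta-\bar\delta|^2$. Gaussian integration by parts yields

$$\tau^{-1}\mathbb E_\xi\operatorname{Var}_qh\le\frac{M^2}{\sigma}\mathbb E_\xi\operatorname{div}\bar\delta=\frac{M^2}{\sigma}\mathbb E_\xi\langle\xi,\bar\delta\rangle\le\frac{M^2\omega}{\sigma}.$$

With (2), this proves the price. By (3) and dominated convergence, the limit is $\mathbb E\max(f+\sigma\langle\xi,\cdot\rangle)-\sigma\omega$. Maximizing the two terms separately bounds it above by $\max f$. Evaluating at a maximizer of $f$ bounds it below by $\max f-\sigma\omega$. ▫

Near $\kappa=0$, a mixture improves on both constructions.

**Corollary 3 (Mixture).** For every $\kappa\in(-1,0]$ there is a monotone smoother with

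$$P\le6\sqrt d+\frac{8|\kappa|d}{1+\kappa}.$$

*Proof.* Proposition 2 gives $P\le2d/(1+\kappa)$, which suffices for $\kappa\le-1/4$. Otherwise put $\kappa_1=1/(4\sqrt d)$ and $\alpha=2(\kappa_1+|\kappa|)\le1$. Give weight $1-\alpha$ to the smoother of Proposition 1 at $\kappa_1$, and weight $\alpha$ to that of Proposition 2 at $-1/2$. Gaps and prices average. The resulting dimensionless gap is at most $\kappa_1-\alpha/2=\kappa$. The dimensionless price is at most $1/\kappa_1+4\alpha d=6\sqrt d+8|\kappa|d$. ▫

### 3.3 The best nonrandom base measure at high accuracy

Proposition 2 has no logarithm. The next theorem shows that a single base measure cannot achieve this.

**Theorem 4 (Exact logarithmic loss).** Let $\Delta$ be the cube, and suppose $\varrho=HD^2/\eta>\pi$. If $\Phi_\tau^\nu$ has gap $\eta$ and price $\Lambda$, then

$$\Lambda\ge\Big(1-\frac2\varrho\Big)\frac{dD^2}{2\eta}\log\frac\varrho\pi .\tag{4}$$

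Conversely, as $\varrho\to\infty$, a uniform measure on a grid achieves gap $\eta$ and price $(1+o(1))\frac{dD^2}{2\eta}\log\varrho$, uniformly in $d$.

*Proof.* Take $H=D=1$, so $\eta=1/\varrho$. For a vertex $v$, the gap condition for $f=2\eta\langle v,\cdot\rangle$ reads $\int e^{2\eta\langle v,\delta\rangle/\tau}\mathrm d\nu\ge e^{\eta/\tau}$. Average over all vertices and use $\cosh t\le e^{t^2/2}$. The left side becomes at most $e^{2\eta^2/(d\tau^2)}$. Hence $\tau d\le2\eta$.

Next apply the gap condition to $f(\delta)=-|\delta-a|^2/2$, and average over $a$ in the cube. The cube has volume $(4/d)^{d/2}$, so

$$e^{-\eta/\tau}\le(2\pi\tau)^{d/2}(d/4)^{d/2}\le(\pi\eta)^{d/2}.$$

Thus $1/\tau\ge\frac d{2\eta}\log\frac1{\pi\eta}$.

Finally put $X=\langle v,\delta\rangle$ and $\ell=X^2/2+\theta X$ for $|\theta|\le1$. Here $\beta=0$ and $M=1$. The Gibbs measure satisfies

$$\mathbb E_q\ell=\Phi^\nu_\tau(\ell)+\tau\,\mathrm{KL}(q\,\|\,\nu)\ge\tfrac12+|\theta|-\eta .$$

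Since $|X|\le1$, we get $\mathbb E_qX^2\ge1-2\eta$ and $\theta\,\mathbb E_qX\ge|\theta|-\eta$. The mean $\mathbb E_qX$ has opposite signs at $\theta=\pm1$, so it vanishes at an interior point. There (2) gives $\Lambda\ge(1-2\eta)/\tau$, which proves (4).

For the converse, use $k+1$ equally spaced points in each coordinate, including both endpoints. Round a maximizer of $f$ to the grid. It moves by at most $1/k$, and only in coordinates where the partial derivative of $f$ vanishes. The value therefore drops by at most $1/(2k^2)$. Keeping only this grid point in (1) bounds the gap by $1/(2k^2)+\tau d\log(k+1)$. Take $k=\lceil\sqrt{\varrho\log\varrho}\,\rceil$, and choose $\tau$ to make this bound equal to $\eta$. The price $1/\tau$ has the stated form. ▫

The test functions for (4) have gradient norm at most $2HD$. The logarithm is therefore not caused by steep losses.

### 3.4 A threshold for every smoother

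In this section and the next, $H=D=1$, and $\Psi$ has gap $(1+\kappa)/2$ and finite price $P$. We start from the zero function and raise two opposite peaks to height almost $1/2$, while keeping $\Psi$ almost unchanged. The following lemma supplies each step and the conclusion.

**Lemma 5 (Two tests).**

(a) For $f_+,f_-\in\mathcal F_1$,

$$\min\{\Psi(f_+),\Psi(f_-)\}\le\Psi\Big(\frac{f_++f_-}2\Big)+\frac P8\operatorname{Lip}(f_+-f_-)^2 .$$

(b) Suppose $f\in\mathcal F_1$, a vertex $v$, and a number $E$ satisfy $\min\{f(v),f(-v)\}\ge\Psi(f)+\frac12-E$. Then $P>0$ and $\kappa\ge1/P-2E$.

*Proof.* For (a), consider the loss $\frac12(f_++f_-)+\frac\theta2(f_+-f_-)$ on $\Theta=[-1,1]$. It has $\beta=0$ and $M=\frac12\operatorname{Lip}(f_+-f_-)$. By smoothness, the average of the two endpoint values exceeds the midpoint value by at most $PM^2/2$.

For (b), apply (a) to $f\pm t\langle v,\cdot\rangle$ with $t>0$. Both functions have maximum at least $\Psi(f)+\frac12-E+t$. One of them has smoothed value at most $\Psi(f)+Pt^2/2$. Hence $(1+\kappa)/2\ge\frac12-E+t-Pt^2/2$ for all $t>0$. This forces $P>0$, and $t=1/P$ gives the claim. ▫

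Since $\Psi(0)\le0$, the choice $f=0$ and $E=1/2$ gives

$$\kappa\ge1/P-1.\tag{5}$$

This bound uses only linear losses. Nonconcave losses remove almost all of the term $-1$.

**Theorem 6 (Sharp threshold).** Let $0<r<1/2$ and $N=\lfloor r^6d/25\rfloor\ge1$. Every smoother, monotone or not, satisfies

$$\kappa\ge\frac1P-3r-\frac PN .\tag{6}$$

Consequently, as $d\to\infty$ with $\kappa$ fixed, $P\ge(1-o(1))/\kappa$ if $\kappa>0$, and $P=\Omega(d)$ if $\kappa<0$.

*Proof.* Choose independent uniform vertices $v_i$, indexed by $i\in\{0,1\}^N$. By Hoeffding's inequality, a given pair has $|\langle v_i,v_j\rangle|>r^3/3$ with probability at most $2e^{-r^6d/18}$. There are fewer than $4^N/2$ pairs, so we can fix a choice in which no pair does.

Any $k\le3/r^2$ of these vectors have a Gram matrix of norm at most $1+r$, by its row sums. If $|\delta|\le1$ and all $k$ satisfy $|\langle v_i,\delta\rangle|\ge r$, then $kr^2\le1+r$. Since $\lfloor3/r^2\rfloor>(1+r)/r^2$, at most $(1+r)/r^2$ indices in total have this property. Define

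$$f_a(\delta)=\frac1{2(1+r)}\sum_ia_i\big(|\langle v_i,\delta\rangle|-r\big)_+^2 .$$

On the unit ball, the Hessian of $f_a$ has norm at most $\|a\|_\infty$ almost everywhere. Since $\nabla f_a(0)=0$, also $\operatorname{Lip}(f_a)\le\|a\|_\infty$.

A *block of level $n$* is a set of $2^n$ indices that share their first $N-n$ bits. Start with $a=0$ and the block of level $N$. Split the current block into its halves $A_+$ and $A_-$, and put

$$a^\pm=a\pm(\mathbf 1_{A_+}-\mathbf 1_{A_-})/N .$$

By Lemma 5(a), one of the two signs raises $\Psi(f_a)$ by at most $P/(2N^2)$. Choose it, and continue with the half that was raised. All coefficients stay in $[-1,1]$.

After $N$ steps, $\Psi(f_a)\le P/(2N)$, and one index has $a_i=1$. All other terms vanish at $\pm v_i$, so

$$f_a(\pm v_i)=\frac{(1-r)^2}{2(1+r)}\ge\frac{1-3r}2 .$$

Lemma 5(b) gives (6). If $\kappa>0$ and $P\le1/\kappa$, then $1/P\le\kappa+3r+1/(\kappa N)$. Let $d\to\infty$ and then $r\to0$. If $\kappa<0$, the choice $r=|\kappa|/6$ gives $P\ge|\kappa|N/2$. ▫

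### 3.5 The critical window

At $\kappa=0$, optimizing $r$ in (6) gives only $P=\Omega(d^{1/8})$. The peaks are added together, so their directions must be very nearly orthogonal. We now combine peaks by an envelope, which respects the curvature bound automatically. We also discard the losing half at each step, which is where monotonicity is needed. The directions then only need to be well conditioned.

**Lemma 7 (Well-conditioned blocks).** There is an absolute constant $c_0\in(0,1/8)$ with the following property. For every integer $1\le N\le c_0d$, there are vertices $(v_i)_{i\in\{0,1\}^N}$ such that

$$\tfrac12|a|^2\le\Big|\sum_ia_iv_i\Big|^2\le\tfrac32|a|^2\tag{7}$$

whenever $a$ is supported on at most $8N/n$ indices of one block of level $n\ge1$.

*Proof.* For $s<d$ independent uniform vertices, (7) holds for all $a\in\mathbb R^s$ except with probability $2\cdot60^se^{-c_1d}$, where $c_1>0$ is absolute. This is Lemma 5.1 of Baraniuk et al. (2008) with distortion $1/5$. There are fewer than $2^N$ blocks of positive level. Each has at most $(2^n)^{8N/n}=2^{8N}$ nonempty supports of the permitted size, and each support has $s\le8N$. The total failure probability is at most $2^{9N+1}60^{8N}e^{-c_1d}$, which is below one for small $c_0$. ▫

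Fix these vertices. For a block $A$ of level $n\ge1$, put $u=n/N$ and $W=\{\pm v_i:i\in A\}$. For $\lambda\in\mathbb R^W$, write $S=\sum_w\lambda_w$ and $V\lambda=\sum_w\lambda_ww$. Given $b\in\mathbb R^W$, define

$$J_b(\delta,\lambda)=\frac{|\delta-V\lambda|^2}{2-S}+uS^2+\langle b,\lambda\rangle,\qquad f_{A,b}(\delta)=\frac{|\delta|^2}2-\min_{\lambda\ge0,\ S\le1}J_b(\delta,\lambda).\tag{8}$$

Lowering $b_w$ raises a peak at $w$. The denominator $2-S$ makes the minimizers sparse, and the term $uS^2$ makes their total mass stable.

**Lemma 8 (Stability of the envelope).** Every $f_{A,b}$ belongs to $\mathcal F_1$. Suppose all entries of $b$ and $b'$ are at least $u/2$, and put $t=\|b-b'\|_\infty$. Then

$$\operatorname{Lip}(f_{A,b}-f_{A,b'})^2\le\frac{96t^2}u,\qquad \frac{f_{A,b}+f_{A,b'}}2\le f_{A,(b+b')/2}+\frac{12t^2}u .\tag{9}$$

*Proof.* Let $g_b(\delta)$ be the minimum in (8), for $\delta\in\mathbb R^d$. The function $J_b$ is jointly convex, so $g_b$ is convex. Since $2-S\ge1$, the function $g_b-|\cdot|^2$ is a minimum of concave functions and is concave. Hence $f_{A,b}$ is 1-smooth on $\mathbb R^d$.

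Fix $\delta$ and a minimizer $\lambda$. The function $J_b(\cdot,\lambda)$ touches $g_b$ from above at $\delta$, so

$$\nabla g_b(\delta)=y,\qquad\text{where } y=\frac{2(\delta-V\lambda)}{2-S}.$$

*Sparsity.* We have

$$\partial J_b/\partial\lambda_w=-\langle w,y\rangle+\tfrac14|y|^2+2uS+b_w .\tag{10}$$

If $\lambda_w>0$, decreasing $\lambda_w$ is feasible, so this derivative is at most zero. Therefore $\langle w,y\rangle\ge\frac14|y|^2+\frac u2$. In particular $y\ne0$, the support of $\lambda$ never contains both $w$ and $-w$, and

$$\langle w,y\rangle^2\ge\max\Big\{\frac u2|y|^2,\ \frac{|y|^4}{16}\Big\}.$$

A matrix and its transpose have the same norm. By (7), any set of at most $8/u$ support vectors thus satisfies $\sum\langle w,y\rangle^2\le\frac32|y|^2$. Such a set has at most $3/u$ elements. Since $\lfloor8/u\rfloor>3/u$, the whole support is such a set. Its size $k$ satisfies

$$k\le3/u,\qquad k|y|^2\le24 .\tag{11}$$

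*Comparison of minimizers.* Let $\lambda',S',y',k'$ be the corresponding quantities for $b'$ at the same $\delta$. Direct expansion gives

$$J_b(\delta,\lambda')-J_b(\delta,\lambda)=\langle\nabla_\lambda J_b(\delta,\lambda),\lambda'-\lambda\rangle+\frac{2-S'}4|y'-y|^2+u(S'-S)^2 .$$

The inner product is nonnegative by optimality. Exchange the roles of $b$ and $b'$ and add the two relations. This gives

$$\tfrac12|y'-y|^2+2u(S'-S)^2\le\langle b-b',\lambda'-\lambda\rangle\le t\,\|\lambda'-\lambda\|_1 .\tag{12}$$

By symmetry, assume $|y|\le|y'|$. Then (11) gives $k+k'\le6/u$ and $(k+k')|y|^2\le48$. From $\delta=V\lambda+(1-S/2)y$ and its primed version,

$$V(\lambda'-\lambda)=(1-S'/2)(y-y')+\tfrac12(S'-S)\,y .$$

Put $a_i=\lambda_{v_i}-\lambda_{-v_i}$, and define $a'$ in the same way. Neither minimizer uses both signs of a vertex, so $\|\lambda'-\lambda\|_1=\|a'-a\|_1$. The vector $a'-a$ has at most $k+k'\le6/u$ nonzero entries, so (7) applies to it. Cauchy–Schwarz, (7), and (12) give

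$$\begin{aligned}\|\lambda'-\lambda\|_1^2&\le2(k+k')\,|V(\lambda'-\lambda)|^2\\&\le4(k+k')\Big(|y'-y|^2+\tfrac14|y|^2(S'-S)^2\Big)\\&\le\frac{24}u|y'-y|^2+48(S'-S)^2\le\frac{48t}u\|\lambda'-\lambda\|_1 .\end{aligned}$$

Thus $\|\lambda'-\lambda\|_1\le48t/u$. By (12), $|y'-y|^2\le96t^2/u$, which is the first claim in (9).

For the second claim, use $\lambda$ and $\lambda'$ in turn as candidates for $(b+b')/2$, and average the two bounds:

$$g_{(b+b')/2}(\delta)\le\frac{g_b(\delta)+g_{b'}(\delta)}2+\frac14\langle b-b',\lambda'-\lambda\rangle\le\frac{g_b(\delta)+g_{b'}(\delta)}2+\frac{12t^2}u .$$

Subtracting from $|\delta|^2/2$ completes the proof. ▫

**Theorem 9 (Lower bound near the threshold).** Let $\psi(t)=t\log(e+1/t)$. There is an absolute constant $C$ such that, in every dimension, every monotone smoother satisfies

$$\kappa\ge\frac1P-C\,\psi\Big(\frac{1+P}d\Big).\tag{13}$$

*Proof.* Put $N=\lfloor c_0d\rfloor$ and $m=\lceil3+P\rceil$, so that $1+P\le m\le4(1+P)$. If $m>N$, then $(1+P)/d>c_0/4$, and (13) follows from (5) for $C\ge4/c_0$. Assume now that $m\le N$. Write $f_A$ for the function (8) with every $b_w$ equal to $u$.

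*The root.* At level $N$ we have $u=1$. At $\lambda=0$, the derivative (10) equals $|w-\delta/2|^2\ge0$. Hence $\lambda=0$ is optimal, $f_A=0$, and $\Psi(f_A)\le0$.

*One step.* Let $A$ have level $n>m$, with halves $A_+$ and $A_-$. Let $b^\pm$ equal $u-2/N$ on the signed vertices of $A_\pm$, and $u+2/N$ on those of the other half. All entries are at least $u/2$, because $n\ge4$. The two vectors have constant mean $u$ and are at distance $t=4/N$. Lemma 5(a), both parts of (9), and monotonicity give

$$\min_\pm\Psi(f_{A,b^\pm})\le\Psi(f_A)+\frac{12(1+P)t^2}u=\Psi(f_A)+\frac{192(1+P)}{Nn}.\tag{14}$$

Now restrict $\lambda$ to the signed vertices of $A_\pm$. Since $S^2\le S$,

$$uS^2+(u-2/N)S\le(u-1/N)(S^2+S).$$

The right side is the penalty that defines $f_{A_\pm}$ at level $n-1$. Hence $f_{A_\pm}\le f_{A,b^\pm}$. By monotonicity, the right side of (14) bounds $\Psi(f_{A_+})$ or $\Psi(f_{A_-})$. Continue with that half.

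*The last block.* Summing over $n=m+1,\dots,N$, we reach a block $A$ of level $m$ with

$$\Psi(f_A)\le\frac{192(1+P)}N\log\frac Nm .$$

For $w\in W$, the candidate $\lambda_w=1$ in (8) shows $f_A(w)\ge\frac12-2m/N$. The set $W$ is symmetric, so Lemma 5(b) gives

$$\kappa\ge\frac1P-\frac{4m}N-\frac{384(1+P)}N\log\frac Nm .$$

Since $c_0d/2\le N\le d$ and $1+P\le m\le4(1+P)$, this implies (13). ▫

## 4 Results and Discussion

Section 4.1 combines the bounds for all gaps. Section 4.2 explains what they mean for the choice of a base measure, and Section 4.3 lists what is not proved.

### 4.1 The three regimes

Let $P^\star$ be the infimum of $H\Lambda$ over all monotone smoothers with gap $(1+\kappa)HD^2/2$.

**Corollary 10 (The optimal price).** There are absolute constants $c,C>0$ such that the following hold for $d\ge2$.

(a) If $\kappa>0$, then
$$\kappa\le\frac1{P^\star}\le\kappa+C\Big(1+\frac1\kappa\Big)\frac{\log d}d .$$

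(b) If $|\kappa|\le d^{-1/2}$, then
$$c\sqrt{d/\log d}\le P^\star\le C\sqrt d .$$

(c) If $-1<\kappa\le-d^{-1/2}$, then
$$\frac c{\log(e/|\kappa|)}\cdot\frac{|\kappa|d}{1+\kappa}\le P^\star\le\frac{14|\kappa|d}{1+\kappa}.$$

*Proof.* The upper bounds on $P^\star$ follow from Proposition 1 and Corollary 3, since $P^\star$ is nonincreasing in $\kappa$. Inequalities (5) and (13) pass to the infimum by continuity. In particular,

$$1/P^\star\le\kappa+C(1+P^\star)\frac{\log d}d .$$

Substituting $P^\star\le1/\kappa$ proves (a). For (b), suppose $P^\star\le\sqrt{d/\log d}$. Then the right side is $O(\sqrt{\log d/d})$, which gives the lower bound.

For any $\kappa<0$, (5) gives $P^\star\ge1$. The function $\psi$ is increasing, so (13) gives $|\kappa|\le C\psi(2P^\star/d)$. Inverting $\psi$ yields $P^\star\ge c|\kappa|d/\log(e/|\kappa|)$. This proves (c) for $\kappa\ge-1/2$. For $\kappa<-1/2$, restrict the smoother to $\mathcal F_{H'}$ with $H'=2(1+\kappa)H<H$. Its dimensionless gap on that class is $-1/2$. The bound just proved gives $H'\Lambda\ge c'd$ with $c'>0$ absolute, and (c) follows. ▫

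The table summarizes the results in the original units. The first three rows concern large $d$.

| Permitted gap | Rules compared | Least price | Construction |
|---|---|---|---|
| fixed $\kappa>0$ | all smoothers | $(1+o(1))\,D^2/(2\eta-HD^2)$ | Gaussian measure, $\tau\to0$ |
| $\kappa=0$ | monotone smoothers | $d^{1/2+o(1)}/H$ | mixture |
| fixed $\kappa<0$ | all smoothers | $\Theta(dD^2/\eta)$ | random tilt, $\tau\to0$ |
| $\eta/(HD^2)\to0$ | nonrandom base measures on the cube | $(1+o(1))\frac{dD^2}{2\eta}\log\frac{HD^2}\eta$ | grid |

### 4.2 What the threshold means

The number $HD^2/2$ is the most that a loss in $\mathcal F_H$ can gain over its linearization at the clean input. If the permitted error exceeds this amount by a fixed fraction, the dimension enters the price only through $D$. If it falls short by a fixed fraction, a further factor $d$ is unavoidable. The condition $\gamma>H$ of Sinha et al. (2018) therefore reflects a limit of smoothing itself.

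The two factors in the bounds of Sert (2026) have different causes. Below the threshold, the factor $d$ belongs to every smoother. Theorem 6 even covers rules that choose candidates by attacking the current loss, provided their error is measured against the true maximum. The logarithm comes from using a single base measure, and averaging over random tilts removes it.

### 4.3 Limitations

We did not close the factor $\sqrt{\log d}$ in Corollary 10(b) or the factor $\log(e/|\kappa|)$ in part (c). Theorem 9 uses monotonicity, although the location of the threshold and the constant $1/\kappa$ do not.

The lower bounds are worst cases over all losses that satisfy Assumption 1, with Euclidean constants. A particular network may have a much smaller price. The set $\Delta$ is not clipped to a pixel range. A smoother sees the loss only at the current weights, so smoothing in weight space, such as the Moreau envelope, is outside the model. Finally, the results concern the smoothness of the objective. They do not bound the cost of evaluating it, which below the threshold involves a nonconcave maximization.

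## 5 Conclusion

We studied the least curvature that an approximation of the worst-case loss must add. The answer changes at the error $HD^2/2$. Above this value, low-temperature Gaussian base measures are asymptotically optimal among all smoothers, including the constant. Below it, every smoother pays a factor of order $d$, and a random tilt pays no more. At the threshold, the optimal exponent of $d$ for monotone smoothers is $1/2$. It remains open whether the critical price has order $\sqrt d$, order $\sqrt{d/\log d}$, or an order in between.
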